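\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{\LARGE\bf A Short Proof of Core Stability\\ in Cooperative Export Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small agri-food producers can meet a minimum quantity commitment by exporting together, provided they agree on how to divide the profit. Guardiola, Hezarkhani and Meca modelled this problem as a cooperative game. Their main theorem states that a core allocation is obtained by paying only the producers with non-negative margins, in proportion to those margins. We prove this theorem with a single chain of inequalities, which needs no description of the optimal export plans. The argument applies to every division of the total profit that pays each producer between zero and the positive part of its margin. We also deduce that the proportional rule yields a population monotonic allocation scheme for these games.
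\end{abstract}

\section{Introduction}

Export licences for agricultural products often come with a minimum quantity commitment (MQC). The holder must promise at least a prescribed volume and is penalized for any shortfall. Small and medium-sized enterprises (SMEs) can reduce this penalty by pooling their capacities. It may even pay to include a producer whose revenue does not cover its own fixed cost. Such a consortium lasts only if no group of its members can earn more by leaving.

\citet{GHM} introduced cooperative export games to study this question. They call a producer \emph{essential} if its revenue at full capacity covers its fixed cost. Their Non-essential Exporter Altruistic (NEA) rule divides the whole profit among the essential producers in proportion to their margins. Their main result, Theorem~2, is that this rule always selects a point of the core.

The original proof rests on a description of the optimal exporters of a coalition (their Theorem~1), a comparison between the optimal exporters of different coalitions (their Lemma~3), and four properties of the game, including superadditivity (their Proposition~3). It treats three cases and splits the last in two. A further argument passes from a special family of coalitions to arbitrary ones.

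We give a proof that uses none of these results and needs no such cases. The idea is to bound what is paid to the players \emph{outside} a group of exporters. Together they receive at most the total margin of the essential players among them. Adding those essential players to the group raises its profit by at least that amount. Hence what remains of the grand coalition's profit, once the outsiders are paid, covers the profit of the group. This holds for every group, optimal or not.

Section~2 reviews related work and Section~3 fixes the terminology. Section~4 recalls the model. Section~5 states the theorem and a corollary, and illustrates them with an example. Section~6 concludes. The proofs are in the Appendix.

\section{Literature Review}

Core allocations that pay nothing to a useful participant are familiar in supply chain games. \citet{GMT} use such an altruistic allocation in distribution chains, and \citet{BGM} use one for a farmer and several distributors. \citet{GHM} follow this approach for export consortia, and theirs is the only earlier proof of the theorem that we know. Two of our ingredients appear in their paper. The upper bound on a coalition's profit is their Corollary~1. The step of enlarging a set of exporters by essential players occurs in the proofs of their Theorem~1 and Lemmas~3 and~5. We verify both directly from the profit function, and our contribution is to show that these two facts suffice.

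The way we combine them comes from bankruptcy problems \citep{ONeill,AM,CMT}. There, a coalition is valued at what is left of an estate after all other claims are met, or at zero if nothing is left. Any division of the estate that pays each claimant between zero and its claim is then in the core. We use the same accounting, with the total export profit as the estate and the positive parts of the margins as claims.

Population monotonic allocation schemes are due to \citet{Sprumont}. \citet{IR} study average monotonic games, in which a coalition's value per unit of weight does not decrease as the coalition grows. Our corollary places export games in this class, and the proportional scheme in it is the standard one for such games. The proofs below do not rely on any result from these works.

\section{Preliminaries on Cooperative Game Theory}

A game $(N,v)$ consists of a finite set of players $N$ and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ for any vector $x$ indexed by players, and $t^+=\max\{t,0\}$ for any real $t$. The \emph{core} is
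\[
Core(N,v)=\{x\in\mathbb{R}^N:\ x(N)=v(N),\ x(S)\geq v(S)\text{ for all }S\subseteq N\}.
\]
Restricting $v$ to the subsets of a non-empty coalition gives a \emph{subgame}. The game is \emph{totally balanced} when no subgame has an empty core.

A \emph{population monotonic allocation scheme} (PMAS) assigns to each non-empty coalition $S$ a vector $x^S\in\mathbb{R}^S$ with $x^S(S)=v(S)$, in such a way that $x_i^S\leq x_i^T$ whenever $i\in S\subseteq T$.

\section{Model}

We use the model of \citet{GHM}. Producer $i\in N$ has a capacity $Q_i>0$ and a fixed export cost $c_i\geq 0$. At the unit revenue $p\geq 0$, its full capacity \emph{margin} is $\Delta_i=pQ_i-c_i$. The essential players of a coalition $S$ are
\[
S^E=\{i\in S:\Delta_i\geq 0\}.
\]
The MQC is $\underline m\geq 0$, and the unit penalties for over-supply and under-supply are $r^o\geq 0$ and $r^u\geq 0$. The original game is defined for SMEs, meaning that $Q_i<\underline m$ for all $i$. We do not need this restriction.

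A \emph{plan} for $S$ consists of quantities $0\leq q_i\leq Q_i$ for $i\in S$ and a commitment $m\geq 0$, where $m\geq\underline m$ is required if $q(S)>0$. Its profit is
\[
\sum_{i\in S:\,q_i>0}\Delta_i-r^o\bigl(q(S)-m\bigr)^+-r^u\bigl(m-q(S)\bigr)^+ .
\]
The \emph{cooperative export game} (CE-game) assigns to $S$ the largest profit $v(S)$ of such a plan.

We group the plans by their sets of exporters. For $R\subseteq N$, put
\begin{equation}\label{eq:pi}
\pi(R)=\Delta(R)-r^u\bigl(\underline m-Q(R)\bigr)^+ .
\end{equation}
A plan whose set of exporters $R=\{i\in S:q_i>0\}$ is non-empty has $m\geq\underline m$ and $q(S)\leq Q(R)$, so it earns at most $\pi(R)$. It earns exactly $\pi(R)$ when $q_i=Q_i$ on $R$ and $m=\max\{\underline m,Q(R)\}$. The best plan with no exporters earns $0$, and $\pi(\emptyset)\leq 0$. Therefore
\begin{equation}\label{eq:v}
v(S)=\max_{R\subseteq S}\ \pi(R)^+ .
\end{equation}

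\section{Cooperative Export Games}

Every $R\subseteq S$ satisfies $\pi(R)\leq\Delta(R)\leq\Delta(S^E)$, and $\Delta(S^E)\geq 0$. Thus \eqref{eq:v} gives $0\leq v(S)\leq\Delta(S^E)$, and we can write
\begin{equation}\label{eq:lambda}
v(S)=\lambda_S\,\Delta(S^E)\qquad\text{with }0\leq\lambda_S\leq 1,
\end{equation}
taking $\lambda_S=0$ if $\Delta(S^E)=0$. In this notation the NEA rule is
\begin{equation}\label{eq:nea}
\phi_i(N,v)=\lambda_N\,\Delta_i^+,\qquad i\in N.
\end{equation}
That is, an essential player receives $v(N)\Delta_i/\Delta(N^E)$ and every other player receives zero.\footnote{The quotient is undefined when $\Delta(N^E)=0$. The game is then identically zero, and \eqref{eq:nea} gives the zero allocation.}

The last sentence of the following result is Theorem~2 of \citet{GHM}.

\begin{theorem}\label{th:core}
In a CE-game $(N,v)$, every $x\in\mathbb{R}^N$ such that
\[
x(N)=v(N)\qquad\text{and}\qquad 0\leq x_i\leq\Delta_i^+\quad\text{for all }i\in N
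\]
lies in $Core(N,v)$. In particular, $\phi(N,v)\in Core(N,v)$.
\end{theorem}

Stability therefore does not depend on proportionality. The essential players may share the loss $\Delta(N^E)-v(N)$ in any non-negative amounts, as long as none bears more than its own margin.

Applying the theorem to subgames shows that no member of a consortium is harmed by new entrants under the NEA rule. It also recovers total balancedness, which \citet{GHM} noted.

\begin{corollary}\label{cor:pmas}
Every CE-game is totally balanced and satisfies $\lambda_S\leq\lambda_T$ for all non-empty $S\subseteq T\subseteq N$. The vectors $x^S=(\lambda_S\Delta_i^+)_{i\in S}$ form a PMAS.
\end{corollary}

We illustrate both results with the data of Example~2 in \citet{GHM}.

\begin{example}\label{ex:three}
Take $Q=(5,5,6)$, $c=(20,20,35)$, $p=5.5$, $\underline m=11$ and $r^u=6$. Then $\Delta=(7.5,7.5,-2)$ and $N^E=\{1,2\}$. Table~\ref{tab:ex} lists the coalition values, and $\phi(N,v)=(6.5,6.5,0)$.

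\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
\hline
$S$ & $\pi(S)$ & $v(S)$ & $\Delta(S^E)$ & $\lambda_S$\\
\hline
$\{1\}$, $\{2\}$ & $-28.5$ & $0$ & $7.5$ & $0$\\
$\{3\}$ & $-32$ & $0$ & $0$ & $0$\\
$\{1,2\}$ & $9$ & $9$ & $15$ & $9/15$\\
$\{1,3\}$, $\{2,3\}$ & $5.5$ & $5.5$ & $7.5$ & $11/15$\\
$\{1,2,3\}$ & $13$ & $13$ & $15$ & $13/15$\\
\hline
\end{tabular}
\caption{Profits and ratios for Example~\ref{ex:three}}
\label{tab:ex}
\end{table}

The only player outside $\{1,3\}$ is paid at most its margin of $7.5$. This leaves at least $13-7.5=5.5$, which is what $\{1,3\}$ earns alone. Theorem~\ref{th:core} gives the core allocations $(t,13-t,0)$ with $5.5\leq t\leq 7.5$. Its condition is not necessary, since the core also contains $(4.5,4.5,4)$.
\end{example}

\section{Conclusions}

The stability of the NEA rule follows from two features of the penalty term in \eqref{eq:pi}: it is non-negative, and it does not increase when exporters are added. Theorem~\ref{th:core} and Corollary~\ref{cor:pmas} therefore hold, with the same proofs, for the game \eqref{eq:v} built from any penalty with these two features.

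The allocations in Theorem~\ref{th:core} pay nothing to exporters with negative margins. \citet{GHM} compensate such exporters through two taxation rules, which take the stability of the NEA rule as their starting point. We have not revisited that part of their work.

\section*{Appendix - Proofs}

\begin{proof}[Proof of Theorem~\ref{th:core}]
Let $R\subseteq S\subseteq N$, and let $A=N^E\setminus R$ be the set of essential players outside $R$. Then
\[
x(S)\ \geq\ x(R)\ =\ v(N)-x(N\setminus R)\ \geq\ \pi(R\cup A)-\Delta(A)\ \geq\ \pi(R).
\]
The first inequality holds because $x\geq 0$. The second holds because $v(N)\geq\pi(R\cup A)$ and $x(N\setminus R)\leq\sum_{i\notin R}\Delta_i^+=\Delta(A)$. The third holds because adding $A$ to $R$ raises the total margin in \eqref{eq:pi} by $\Delta(A)$ and does not raise the penalty. Since also $x(S)\geq 0$, formula \eqref{eq:v} gives $x(S)\geq v(S)$.

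By \eqref{eq:lambda}, the NEA payoffs $\lambda_N\Delta_i^+$ lie between $0$ and $\Delta_i^+$ and sum to $v(N)$. Hence $\phi(N,v)$ is in the core.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pmas}]
The subgame on a non-empty coalition $T$ is the CE-game of the producers in $T$, and $x^T$ is its NEA allocation. By Theorem~\ref{th:core}, $x^T$ is in the core of this subgame, so the game is totally balanced. For non-empty $S\subseteq T$ we obtain
\[
\lambda_T\,\Delta(S^E)=x^T(S)\geq v(S)=\lambda_S\,\Delta(S^E).
\]
This gives $\lambda_S\leq\lambda_T$ if $\Delta(S^E)>0$, and otherwise $\lambda_S=0\leq\lambda_T$. Multiplying by $\Delta_i^+$ gives $x_i^S\leq x_i^T$ for all $i\in S$.
\end{proof}

\end{document}
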